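# The exact detectability limit of community structure in thresholded correlation networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many networks are built by summing products of node activities over $L$ observations and thresholding the sum. Their edges are dependent, so theory for stochastic block models does not say how much thresholding destroys. We determine the information-theoretic detectability limit for two communities on $N$ nodes, for every fixed edge density, when $L/N\to\alpha>1$. Thresholding is equivalent to adding Gaussian noise, whose variance is found by equating a classical Fisher information with a free one. The factor $\pi/2$ known for independent edges is recovered as $\alpha\to\infty$. For finite $\alpha$ the effective noise is strictly smaller than the noise seen by the spectrum, so communities can be detectable when the leading eigenvector of the modularity matrix is uninformative.

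---

Networks of brain regions, genes and financial assets are rarely observed directly. One records the activity of each node, computes pairwise correlations, and keeps the pairs that exceed a threshold [1]. This is a form of layer aggregation: every observation supplies a layer of pairwise products, and the layers are summed and then binarized. It is natural to ask whether community structure survives the last step, since structure below a detectability limit cannot be found by any method [2].

Taylor, Shai, Stanley and Mucha [3] studied this question for layers drawn from a stochastic block model. They found that, for many layers, thresholding the sum at its mean raises the critical squared signal by a factor $\pi/2$, and they offered this as insight into the thresholding of pairwise-interaction data. Their aggregated network has independent edges. In that setting an entrywise operation matters only through its Fisher information [4].

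Correlation data do not have independent entries. A thresholded covariance matrix is the Gaussian mixture block model of Li and Schramm [5], who gave spectral guarantees and asked for the information-theoretic limits. Exact recovery was studied in [6], and the cost of thresholding for detecting geometry when $L\asymp N^3$ in [7]. When $L\asymp N$, the dependence changes the entire spectrum. The closest result in this regime, due to Liao, Couillet and Mahoney [8], locates the transition of the leading eigenvector. It leaves open whether other methods can use the dependence to do better.

Here we find the limit for all methods, and show that they can.

We first describe the model. Node $i$ has an independent uniform label $\sigma_i\in\{\pm1\}$. Its activity in layer $l$ is $x_i^{(l)}=\mu\sigma_if_l+z_i^{(l)}$, where $\mu>0$, $f\in\mathbb R^L$ is a unit vector, and the $z_i^{(l)}$ are independent standard Gaussians. The *summation* and *thresholded* networks are
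$$\overline A_{ij}=\sum_l x_i^{(l)}x_j^{(l)},\qquad \hat A_{ij}=\mathbf 1\{\overline A_{ij}\ge t\sqrt L\}\quad(i\ne j).$$
We fix $\mu$ and $t$ and let $L/N\to\alpha>1$. Communities are *detectable* if some estimator $\hat\sigma\in\{\pm1\}^N$ has $\liminf \mathbb E|\langle\hat\sigma,\sigma\rangle|/N>0$. They are *undetectable* if this expectation tends to zero for every estimator.

For the summation network the limit is $\mu^4=\alpha$ [9]. If its entries were independent, thresholding would change this to
$$\mu^4=\frac{\alpha}{\eta(t)},\qquad \eta(t)=\frac{\varphi(t)^2}{\Phi(t)(1-\Phi(t))},\tag{1}$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The factor found in [3] is $1/\eta(0)=\pi/2$.

The true limit involves two Fisher informations. The first is that of one edge, when the rest of the network predicts its standardized weight up to a variance $v$:
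$$F(v)=\frac1v\,\mathbb E\,\eta\!\left(\frac{t-\sqrt{1-v}\,Z}{\sqrt v}\right),\qquad Z\sim N(0,1).\tag{2}$$
The second is the free Fisher information of the spectrum of a noisy summation network. Put $\gamma=\alpha^{-1/2}$. Let $\rho_\tau$ be the free convolution of the standardized Marchenko–Pastur law with a semicircle law of variance $\tau$. Its Stieltjes transform $G$ and free Fisher information $J$ are given by
$$z=\frac1G+\frac{G}{1-\gamma G}+\tau G,\qquad J(\tau)=\frac{4\pi^2}{3}\int\rho_\tau(x)^3\,dx.\tag{3}$$

**Theorem.** *The equations*
$$F(v)=J(\tau)=\frac1{v+\tau}\tag{4}$$
*have a unique solution with $0<v\le1$ and $\tau>0$, and it satisfies $\tau<1/\eta(t)-1$.*

*(a) For $i<j$ let $Y_{ij}=\overline A_{ij}/\sqrt L+\sqrt\tau\,Z_{ij}$, with independent standard Gaussians $Z_{ij}$. Then $I(\sigma;\hat A)=I(\sigma;Y)+o(N)$ for every $\mu$.*

*(b) Communities are detectable from $\hat A$ if*
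$$\frac1{\mu^4}+\frac{\tau}{(1+\mu^2)^2}<\frac1\alpha,\tag{5}$$
*and undetectable if the reverse strict inequality holds.*

Setting $\tau=0$ in Eq. (5) gives the limit for summation. As $\alpha\to\infty$ we have $J(\tau)\to1/(1+\tau)$, so $v\to1$ and Eq. (1) holds to leading order.

For $t=0$, the transition of the modularity eigenvector found in [8] is Eq. (5) with $\pi/2-1$ in place of $\tau$. Since $\tau<\pi/2-1$, spectral partitioning fails to reach the limit for every finite $\alpha>1$. The spectrum treats the rounding error as fresh noise, whereas part of that error can be inferred from the other edges.

Equation (4) has the form suggested by adaptive TAP theory [10]. Related equations describe extensive-rank matrices measured along independent random directions [11], and low-rank signals in rotation-invariant noise are studied in [12]. Here the measurements are the matrix entries themselves, and thresholding destroys rotation invariance.

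Our proof replaces thresholded entries by noisy ones gradually, in the spirit of [4]. The main new step shows that spectral and entrywise operations are asymptotically free under the posterior distribution, uniformly over delocalized low-rank perturbations. This gives control at order $N$, the scale of the labels, although the network has entropy of order $N^2$. We then treat $Y$ by a conditional second moment argument, a variant of those in [13]. Full proofs are in the Supplemental Material.

In summary, thresholding a correlation network costs exactly as much as adding noise of the variance given by Eq. (4). Two questions remain. The assumption $\alpha>1$ supplies the convexity used throughout, and we make no claim for $\alpha\le1$. Also, our estimator takes exponential time, and we have not shown that the limit can be reached efficiently.

---

# Supplemental Material: The exact detectability limit of community structure in thresholded correlation networks

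Positive constants $c,C$ do not depend on $N$ and may change between lines. Symmetric matrices carry the inner product $\frac12\mathrm{Tr}(ab)$, with norm $|\cdot|$. The off-diagonal entries, indexed by pairs $e$, and the rescaled diagonal entries are orthonormal coordinates. Operator norms are written $\|\cdot\|$.

## Posterior Distributions and Effective Noise

Rotating $f$ to the first coordinate gives
$$w:=\frac{\overline A-LI}{\sqrt L}=w^\circ+\Theta,\qquad \Theta=\frac{yy^T}{\sqrt L},\qquad y=\mu\sigma+z,$$
where $z$ is standard Gaussian and $w^\circ$ is an independent shifted Wishart matrix. The density of $w^\circ$ is proportional to $e^{-V}$, with $V(w)=\frac N2\mathrm{Tr}\,\mathcal V(w/\sqrt N)$. Because $\alpha>1$, the function $\mathcal V$ is smooth and uniformly convex near the limiting spectrum.

We modify $\mathcal V$ outside a neighborhood of that spectrum so that $\mathcal V''\ge c$ and $\mathcal V'(x)=c_0x+\chi(x)$, with $\chi$ smooth and compactly supported. Convexity keeps the equilibrium measure unchanged. Under both laws, the spectrum leaves the neighborhood with probability at most $e^{-cN}$ [14]. In $\Theta$ we also project $y$ onto a ball of radius $C\sqrt N$. These changes cost $e^{-cN}$ in total variation and do not affect the theorem.

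With $W=w/\sqrt N$, the Hessian is
$$\nabla^2V(w)M=c_0M+\int\!\!\int_0^1 i\omega\,\hat\chi(\omega)\,e^{is\omega W}Me^{i(1-s)\omega W}\,ds\,d\omega.\tag{S1}$$
We have $c\preceq\nabla^2V\preceq C$. Equation (S1) also gives
$$\|\nabla^2V(a)-\nabla^2V(b)\|\le \frac{C|a-b|}{\sqrt N},\qquad \|\nabla^2V(a)-\nabla^2V(b)\|_{\rm HS}\le C|a-b|.\tag{S2}$$

A *channel* is a likelihood $k(o\mid w_e)$ that is log-concave in $w_e$. It may include a random parameter that is revealed with the output. Thresholding is a channel, and so is any combination of channels. Passing all off-diagonal entries independently through a channel produces data $\mathcal O$, whose law when $\Theta=0$ we call $Q$. Define
$$\pi_y(dw)\propto e^{-V(w-\Theta)}\prod_ek(o_e\mid w_e)\,dw,$$
and let $\pi_0$ be the same expression with $\Theta=0$ and the same data. Both measures are strongly log-concave, as are their marginals and conditionals. We freely use the resulting log-Sobolev, Talagrand, Brascamp–Lieb and concentration inequalities [15].

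For a scalar $w_e=a+\sqrt vZ$ with independent $a\sim N(0,1-v)$, let $F_k(v)$ be the Fisher information of $o$ about $a$, averaged over $a$. For thresholding this is Eq. (2). Put $m_k(v)=\mathbb E\,\mathrm{Var}(w_e\mid a,o)$ and $i_k(v)=I(w_e;o\mid a)$. The standard Gaussian-channel identities read
$$m_k=v-v^2F_k,\qquad i_k'=F_k/2,\qquad m_k'=\mathbb E[\mathrm{Var}(w_e\mid a,o)^2]/v^2.\tag{S3}$$

We use one theorem on denoising rotation-invariant matrices [17]. If $w^\circ$ is observed with added GOE noise of off-diagonal variance $\tau$, then the minimum mean-square error per entry converges to
$$m_*(\tau)=\tau-\tau^2J(\tau).\tag{S4}$$

We can now solve Eq. (4), for thresholding and for each informative channel used below. The equation is equivalent to
$$m_k(v)=m_*(\tau)=m,\qquad m/v+m/\tau=1.$$
Conditional variances are at most $v$, so Eq. (S3) gives $(m_k/v)^2\le m_k'<m_k/v$. The matrix version of Eq. (S3) gives the corresponding weak inequalities for $m_*$, which increases from 0 to 1. Hence $v$ and $\tau$ increase with $m$, while $m/v+m/\tau$ strictly decreases.

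This sum exceeds 1 for small $v$, since $m_k/v\to1$. It is below 1 at $v=1$, because $J(\tau)>1/(1+\tau)$. Indeed, the semicircle uniquely minimizes $\int\rho^3$ at given mean and variance, and $\rho_\tau$ is skewed. Thus the solution exists, is unique, has $v<1$, and depends continuously on $\alpha$ and $m_k$.

For thresholding the conditional variance is not constant when $v<1$. Therefore $1/m_k-1/v$ strictly decreases in $v$. Comparing with $v=1$ gives $\tau<1/\eta(t)-1$.

## Information in a Single Entry

The relative Fisher information of $\pi_y$ with respect to $\pi_0$ is at most $C|\Theta|^2\le CN$. We can therefore couple $w^y\sim\pi_y$ and $w^0\sim\pi_0$ with $\mathbb E|w^y-w^0|^2\le CN$.

Let $q_y$ and $q_0$ be the conditional densities of entry $e$ given the other entries of $w^y$ and $w^0$, respectively. Let $\bar x$ be the mean of $q_y$, and set
$$r=\log\frac{q_y}{q_0},\qquad \Gamma_e=\sup_x\frac{|r'(x)|}{(1+|x-\bar x|)^2}.$$

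**Lemma 1.** *The following hold with $C$ independent of the channel.*

*(a) $\sum_e\mathbb E\,\Gamma_e^2\le CN$.*

*(b) If the observation at $e$ is deleted, the mean relative entropy of the law of $w_e$ under $\pi_y$ with respect to its law under $\pi_0$ is at most $C/N$.*

*Proof.* Put $a=w^y-\Theta$, $b=w^0$ and $j_e=\partial_e^2V(a)-\partial_e^2V(b)$. The likelihood cancels in $r$, so Eq. (S2) gives
$$|r'(x)|\le|\partial_eV(a)-\partial_eV(b)|+C|w_e^y-w_e^0|+|j_e||x-w_e^y|+CN^{-1/2}|x-w_e^y|^2.$$
The squares of the first two terms, and of $j_e$, have expected sum at most $CN$. Given $(y,\mathcal O)$, the variable $w_e^y-\bar x$ has bounded moments, and concentration puts $j_e$ within $CN^{-1/2}$ of its conditional mean in $L^4$. This proves (a).

Let $\bar r$ be the log-ratio of the marginals of $w_e$ under $\pi_y$ and $\pi_0$. Extend the coupling by drawing $x$ from $q_y$ or from $q_0$, and call the resulting laws $\mathbb P_y$ and $\mathbb P_0$. Then
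$$\bar r'(x)=\mathbb E_y[r'(x)\mid x]+(\mathbb E_0-\mathbb E_y)[\partial_eV(w^0_{-e},x)\mid x].$$
The last integrand is sub-Gaussian under $\mathbb P_0(\cdot\mid x)$. The square of the last term is therefore at most $C\,\mathrm{KL}(\mathbb P_y(\cdot\mid x)\,\|\,\mathbb P_0(\cdot\mid x))$. By the chain rule, its average is at most $C\,\mathbb E\,\mathrm{KL}(q_y\|q_0)\le C\,\mathbb E\Gamma_e^2$.

By (a) and symmetry among pairs, $\mathbb E\,\bar r'(w_e^y)^2\le C/N$. The function $\bar r'$ does not depend on the observation at $e$. Averaging out that observation and applying the log-Sobolev inequality proves (b). ∎

From now on, $S$ is any variable generated from $(\sigma,y)$ and independent randomness. Put $\mathcal K_S=\mathbb E\,\mathrm{KL}(P_{\mathcal O\mid S}\|Q)$, so that $I(S;\mathcal O)=\mathcal K_S-\mathcal K_\varnothing$. A new observation increases $I(S;\mathcal O)$ and $\mathcal K_S$ by no more than it increases $\mathcal K_y$.

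Lemma 1(b) thus shows that changing the channel on a random fraction $\epsilon$ of the entries changes these quantities by at most $C\epsilon N$. By the coupling above, the same is true of adding a Gaussian observation of precision $\epsilon$ to every entry.

## Replacing the Threshold by a Smooth Channel

Let $\mathsf s(x)=1/(1+e^{-x})$. For a parameter $\lambda=(\lambda_0,\lambda_1,\lambda_2)$, consider three conditionally independent outputs:

- $o_0\in[-1,1]$, with density proportional to $\varphi(o_0)\,\mathsf s(\lambda_0o_0(w_e-t))$;
- $o_1=\lambda_1w_e+\delta Z_1+RU$, with $U$ uniform on $[-1,1]$ and fixed $\delta,R>0$;
- $o_2=\lambda_2w_e+Z_2$.

A *smooth channel* draws $\lambda$ from a finitely supported law. Note that $|o_0|$ is independent of $w_e$, and that the sign of $o_0$ is a logistic threshold with gain $\lambda_0|o_0|$.

**Lemma 2.** *For every $\epsilon>0$ there are smooth channels, with effective noise within $\epsilon$ of that of thresholding, whose data $\mathcal O^\pm$ satisfy*
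$$I(S;\mathcal O^-)-\epsilon N\le I(S;\hat A)\le I(S;\mathcal O^+)+\epsilon N.$$

*Proof.* We add the hard bits to $\mathcal O^+$, or the logistic bits to $\hat A$, in random order. By convexity, the bit at $e$ increases $\mathcal K_y$ by at most $\mathbb Ed_e$, where $d_e$ is the relative entropy between its laws under $q_y$ and $q_0$.

Suppose $d_e\le\kappa\Gamma_e^2$. Lemma 1(a) bounds the cost of the first $1-\epsilon'$ of the bits by $C\kappa N\log(1/\epsilon')$, and Lemma 1(b) bounds the rest by $C\epsilon'N$. It thus suffices to make $\kappa$ small. We use four bounds, writing $\Gamma=\Gamma_e$.

(i) Always $d_e\le\mathrm{KL}(q_y\|q_0)\le C\Gamma^2$. Consequently $W_1(q_y,q_0)\le C\Gamma$.

(ii) A logistic bit of gain $g$ has $g$-Lipschitz log-probabilities, so $d_e\le gW_1(q_y,q_0)\le Cg\Gamma$.

(iii) If the data include $o_1$ with $\lambda_1=1$ and $\delta\le 1$, then $d_e\le C\delta^2\Gamma^2$ for $\Gamma\ge\Gamma_0(\delta,R)$. To see this, note that the slope of the noise potential increases by at least $(x-x'-2R)/\delta^2$ from $x'$ to $x$. Also $|r'(x)|\le\Gamma+C|x-\bar x|$. Both densities therefore lie within root-mean-square distance $\ell=2R+\delta^2\Gamma+C$ of $\bar x$, and
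$$d_e\le\int r\,(q_y-q_0)\le C(\Gamma+\ell)\ell.$$

(iv) For each $\Gamma_0$, we have $d_e/\Gamma^2\to0$ as the gain $g\to\infty$, uniformly over $\Gamma\le\Gamma_0$, whichever of the two bits is added to the other.

To prove (iv), observe that the densities proportional to $q_y^{1-s}q_0^s$, for $0\le s\le1+c$, are strongly log-concave with modes within $C(1+\Gamma_0)$ of $\bar x$. Put $\psi(x)=x-1-\log x$. It follows that $\psi(q_0/q_y)/\Gamma^2$ is uniformly integrable under $q_y$. Moreover,
$$d_e=\mathbb E_{q_y}\psi\big(\mathbb E[q_0/q_y\mid\text{bit}]\big).$$
Hence $d_e=o(\Gamma^2)$ if either the variance of $q_y$ tends to zero or the bit becomes deterministic under $q_y$.

If the variance stays away from zero, log-concavity makes $q_y$ bounded. An added logistic bit then differs from the hard bit with probability $O(1/g)$. If instead the logistic bit is already present, the slope of $\log q_y$ drops by at least $g/3$ across $[t-1/g,t+1/g]$. One side of $t$ then has mass $O(1/g)$. This proves (iv).

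For $\mathcal O^+$ take $\lambda=(\lambda_0,1,0)$, choosing first $\delta$ small, then $R$ large, then $\lambda_0$ large. Lemma 1(b) handles the entries with $|o_0|<\epsilon'$, and (iii) and (iv) handle the others.

For $\mathcal O^-$ take $\lambda=(\lambda_0,0,0)$, with $\lambda_0$ uniform on $n$ large values that increase sufficiently fast. For each $\Gamma$ and each $|o_0|\ge\epsilon'$, either (ii) or (iv) gives a small $\kappa$ for all but one of these values. Bound (i) covers the remaining probability, at most $1/n+\epsilon'$. The gain is drawn afresh, so this averaged bound suffices.

In both constructions $m_k$ converges to its value for thresholding, and hence so does the effective noise. ∎

## Freeness of Spectral and Entrywise Operators

Fix a smooth channel $k_1$, and let $(v_*,\tau)$ solve Eq. (4) for it. Let $k_2$ be the Gaussian channel with noise variance $\tau$. For $s_1+s_2\le1-2\epsilon$, give each entry channel $k_b$ with probability $s_b$. With probability $\epsilon$, draw its parameter uniformly from a fixed polygonal path through 0 and all parameter values of $k_1$ and $k_2$. Otherwise set $\lambda_e=0$ and call the entry *blank*.

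The path lets us write $\lambda_e$ as a Lipschitz function of a standard Gaussian $\zeta_e$. Constants in this section and the next may depend on $\epsilon$ and $k_1$.

We continue the two noise potentials smoothly to linear functions beyond $\pm\log N$, and clip the true entries and the noises at $\log N$ when generating the data. This changes the law by $N^{-\omega(1)}$ in total variation. We ignore the change, since all quantities below have polynomially bounded moments.

Let $\phi_e=-\log k(o_e\mid\cdot)$, with $\phi_e=0$ on the diagonal. Then $0\le\phi_e''\le C$ and $|\phi_e'''|\le C$. Let $w^0(s)$ be the stationary solution of
$$dw=-\big[\nabla V(w)+(\phi_e'(w_e))_e\big]ds+\sqrt2\,dB,$$
which has law $\pi_0$, and let $\hat w$ be the mean of $\pi_0$. We allow finitely many such processes on the same data.

All these objects are functions of a Gaussian input $\mathbf Z$, which includes $\zeta$ and the Brownian motions. Indeed, $y$ and $w^\circ$ are Lipschitz images of Gaussians, the latter by Caffarelli's theorem [15]. The log-density of $o_0$ is strongly concave and has a bounded mixed derivative in $o_0$ and $\lambda_0(w_e-t)$. Its Gaussian quantile map is therefore Lipschitz in both arguments.

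Since the dynamics contracts exponentially, the matrices $w^0(s)$, $\hat w$ and $(\phi_e''(w^0_e(s)))_e$ have two properties:

- They are $(\log N)^C$-Lipschitz in $\mathbf Z$, and $C$-Lipschitz when $\zeta$ is fixed.
- Their joint law with $\zeta$ is invariant under permutations of the nodes.

We consider two kinds of operators on complex symmetric matrices. A *spectral letter* $H$ is a finite deterministic combination of maps $M\mapsto KMK'^T+K'MK^T$, where $K$ and $K'$ are finite products of matrices $e^{i\omega w^0(s)/\sqrt N}$. An *entrywise letter* $D$ multiplies entry $e$ by a bounded Lipschitz function of the $e$-entries of $\zeta$ and the matrices listed above.

A letter is *centered* if its $(e,e)$ matrix element has mean zero for off-diagonal $e$. A *word* is a finite product of letters. Split each letter into a constant and a centered letter, and merge neighbors of the same kind. Repeating this expands any word into alternating products of centered letters, with bounded deterministic coefficients.

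Write $X\prec a$ if every moment of $|X|/a$ is at most $N^{o(1)}$. All estimates below are uniform in the time arguments.

**Lemma 3.** *Let $\mathcal R=H_0D_1H_1\cdots D_nH_n$, with all letters centered. Then $\mathcal R_{ef}\prec N^{-1/2}$, uniformly over off-diagonal $e$ and all $f$.*

*Proof.* We induct on $n$. Differentiating a spectral letter in $\mathbf Z$ contributes $\prec N^{-1/2}$ to the gradient of $\mathcal R_{ef}$. Differentiating $D_j$ gives $\sum_g\mathcal R'_{eg}\,(dD_j)_g\,\mathcal R''_{gf}$, where $\mathcal R'$ is a shorter word of the same form. This is at most $C\max_g|\mathcal R'_{eg}|\,|dD_j|\prec N^{-1/2}$. The Gaussian $L^p$ Poincaré inequality reduces the claim to the mean.

If $f\ne e$, permutation symmetry provides at least $N-2$ elements with the same mean in row $e$ or in column $f$. Since $\|\mathcal R\|\le C$, this mean is $O(N^{-1/2})$.

If $f=e$, the mean is the expected normalized trace, up to $O(1/N)$. It vanishes for $n=0$. Otherwise move $H_0$ to the end of the trace and write $H_nH_0=a+H$, with $H$ centered. The term containing $H$ is $\mathrm{Tr}[D_1(H_1\cdots D_nH)]$. The constant term is $a\,\mathrm{Tr}[D_nD_1(H_1\cdots H_{n-1})]$ if $n\ge2$. Both are $\prec N^{3/2}$ by induction. If $n=1$, the constant term $a\,\mathrm{Tr}D_1$ has mean $O(N)$. ∎

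For a fixed $C_0$, let $\mathcal M$ consist of the matrices $ab^T+ba^T$ with real $a,b\perp\mathbf 1$ and $\|a\|_\infty,\|b\|_\infty\le C_0/\sqrt N$. Let $\mathrm{fl}_T(M)$ be the distance from $M$ to the matrices whose entries are all at most $T/N$ in modulus.

**Lemma 4.** *Let $\mathcal P=D_1H_1\cdots H_{n-1}D_n$, with $n\ge1$ and all letters centered, and let $H$ be a spectral letter. For each $T$, with probability tending to one, all $M\in\mathcal M$ satisfy*
$$\|\mathcal PM\|\le N^{-c},\qquad \mathrm{fl}_T(H\mathcal PM)\le C/T+N^{-c}.$$

*Proof.* We first show that, for fixed $M\in\mathcal M$ and any word $\mathcal B$,
$$|\mathbb E\,\mathcal PM|\le N^{-c},\qquad \mathbb E\,\mathrm{fl}_T(\mathcal BM)\le C/T+N^{-c}.\tag{S5}$$

The symmetric matrices with zero diagonal and zero row sums form an irreducible representation of the permutation group. It has codimension $2N$ and multiplicity one. By Schur's lemma, $\mathbb E\mathcal P$ acts on it as a scalar, equal to the normalized trace up to $O(1/N)$. This trace is $O(N^{-c})$ by cyclicity and Lemma 3, or by centering if $n=1$. Since $M$ is within $O(N^{-1/2})$ of this representation, the first bound follows.

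For the second, permutation symmetry allows us to permute the pairs $(a_i,b_i)$ at random, independently of $\mathcal B$. At a cost $N^{-c}$ in Euclidean norm, we may then replace them by independent draws from their empirical law. Now $|\mathbb EM|=O(N^{-1/2})$. Each entry of $\mathcal B(M-\mathbb EM)$ is a centered quadratic form in independent bounded variables, whose coefficient matrix has bounded Frobenius norm. Its fourth moment is at most $CN^{-4}$. The inequality $\mathrm{fl}_T(X)^2\le CN^2T^{-2}\sum_e|X_e|^4$ finishes Eq. (S5).

To obtain uniformity, restrict $M$ to an $N^{-1}$-net of size $e^{CN\log N}$. Call $\mathcal B$ *stiff* if, outside an event of probability $N^{-c}$, every $\mathcal BM$ is within $N^{-c}$ of a bounded, $N^{-1/2-c}$-Lipschitz function $X_M(\mathbf Z)$. The identity is stiff.

For a stiff word, Gaussian concentration shows that any $e^{CN}$ given 1-Lipschitz functionals of $\mathcal BM$ are within $N^{-c}$ of their means, simultaneously over the net. We apply this to $\mathrm{fl}_T$ and to the bilinear forms given by a net of unit vectors. It remains to show that stiffness propagates.

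If $\mathcal B$ is stiff, Eq. (S5) shows that clipping the entries of $X_M$ at $N^{-3/4}$ changes it by at most $N^{-c}$. Applying $D$ to the clipped function adds only $N^{-3/4}(\log N)^C$ to its Lipschitz bound. Thus $D\mathcal B$ is stiff.

If a word of the form $\mathcal P$ is stiff, Eq. (S5) gives $\|X_M\|\le N^{-c}$ uniformly, so we may clip singular values at that level. Applying $H$ then adds only $N^{-1/2-c}(\log N)^C$. Thus $H\mathcal P$ is stiff.

Both clippings are projections onto convex sets and do not increase Lipschitz constants. Alternating the two steps proves the lemma. ∎

## The Distribution of a Blank Entry

In this section, probabilities concerning a single entry $e$ are conditioned on $e$ being blank.

**Lemma 5.** *There is a deterministic $v=v_N(s_1,s_2)\in[c,1]$ such that the law of $w_e-\hat w_e$ under $\pi_0$ approaches $N(0,v)$ in probability, and the law of $\hat w_e$ approaches $N(0,1-v)$. The same $v$ works for data drawn from $Q$.*

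*Proof.* Let $\mathcal J_s$ be the Jacobian of the dynamics from time $s<0$ to time 0, so that $\|\mathcal J_s\|\le e^{-c|s|}$. The Clark–Ocone formula writes $w_e^0(0)-\hat w_e$ as a stochastic integral with bounded quadratic variation
$$2\int_{-\infty}^0\mathbb E\big[(\mathcal J_s\tilde{\mathcal J}_s^T)_{ee}\mid\mathcal O,\ B\text{ up to time }s\big]\,ds.$$
Here $\tilde{\mathcal J}_s$ uses independent noise after time $s$.

By Eq. (S1) and the Dyson series, $\mathcal J_s\tilde{\mathcal J}_s^T$ is a norm-convergent sum of integrals of words. In their alternating expansions, each entrywise letter is a deterministic polynomial in the values of $\phi''$. These values vanish at $e$. Lemma 3 therefore shows that the $(e,e)$ element is deterministic up to $o(1)$. The martingale central limit theorem gives the first claim, and the Cramér–Rao bound gives $v\ge c$.

The entry $w_e^y$ has the law of the true entry, which tends to $N(0,1)$. So does the law of $w_e^0$, by our coupling. Dividing characteristic functions gives the second claim.

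Finally, for fixed $\zeta$, removing $\Theta$ from the data moves $\hat w$ by $O(\sqrt N)$. This changes its mean square over blank entries by $o(1)$. ∎

Now let $w^y(s)$ be the stationary dynamics for $\pi_y$, driven by the same Brownian motion as $w^0(s)$. At time 0 put
$$M=(w^y-w^0)/\sqrt N,\qquad h=NM_e.$$
Contraction gives $|M|\le C$. Take two copies of $(y,w^0,M)$ that are independent given $(S,\mathcal O)$, and mark them by superscripts $(1)$ and $(2)$.

**Lemma 6.** *The variable $h^2$ is uniformly integrable. For every bounded Lipschitz function $\Psi$ of $(w_e^{0(1)},w_e^{0(2)},\hat w_e)$,*
$$\mathbb E[h^{(1)}h^{(2)}\Psi]=\mathbb E[h^{(1)}h^{(2)}]\;\mathbb E\Psi+o(1).$$

*Proof.* Consider finite sums of terms $\kappa\,\mathcal B(yy^T/N)$, where $\kappa$ is a bounded random scalar and $\mathcal B$ is a word whose entrywise letters are polynomials in $\phi''$. Let $\mathfrak C$ be the class of random matrices that such sums approximate arbitrarily well in mean square as $N\to\infty$. Integrals of such terms belong to $\mathfrak C$, by sampling the integration variable.

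Given $\zeta$, each coordinate of $Ky$ is $C$-Lipschitz in $\mathbf Z$, as is $\langle\mathbf 1,Ky\rangle/\sqrt N$. Their conditional means vanish by the symmetry $y\mapsto-y$. Clipping and centering therefore approximate $H(yy^T/N)$ by finite combinations of members of $\mathcal M$, with error tending to zero as $C_0$ grows.

Every word expands into terms $H$ and $H\mathcal PH'$. By Lemma 4, each of our finite sums consists of a finite-rank part $\sum\kappa H(yy^T/N)$ and a part of operator norm $o(1)$. Moreover, every $X\in\mathfrak C$ satisfies
$$\lim_{T\to\infty}\limsup_N\ \mathbb E\,\mathrm{fl}_T(X)^2=0.\tag{S6}$$

We claim that $M\in\mathfrak C$. With $W=w^0(s)/\sqrt N$, it solves
$$\dot M=\mathcal V'(W)-\mathcal V'\big(W+M-\Theta/\sqrt N\big)-N^{-1/2}\big(\phi_e'(w_e^0+\sqrt NM_e)-\phi_e'(w_e^0)\big)_e.$$
The right side is Lipschitz and contracting in $M$. Picard iteration from a distant starting time thus reduces the claim to showing that the right side preserves $\mathfrak C$.

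By Eq. (S6), the last term equals $-(\phi_e''M_e)_e$ up to $o(1)$ in norm. For the spectral term, write $\chi$ as a Fourier integral and expand $e^{i\omega(W+X)}$ in its Dyson series, with $X=M-\Theta/\sqrt N$. The linear term is an integral of letters applied to $X$. A higher term contains at least two factors of $X$, so any part of $X$ with small operator norm contributes $o(1)$ in Frobenius norm. What remains consists of bounded scalars times $Kyy^TK'^T/N$, and it lies in $\mathfrak C$ after symmetrization.

This proves the claim. Uniform integrability follows from Eq. (S6) and symmetry among pairs.

Choose a nonzero Lipschitz function $b(\zeta_e)\ge0$, bounded and supported on blank entries. Let $D_*$ multiply entry $e$ by $b(\zeta_e)(\Psi-\mathbb E\Psi)$. By symmetry among pairs, it remains to show that $\langle M^{(2)},D_*M^{(1)}\rangle\to0$ in probability.

The letter $D_*$ is centered. Its product with any polynomial in $\phi''$ is a constant multiple of $D_*$. Hence $\mathcal B_2^TD_*\mathcal B_1$ expands into terms $H\mathcal PH'$ only, with no purely spectral term. Each such term contributes
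$$\big\langle H^T(y^{(2)}y^{(2)T}/N),\ \mathcal PH'(y^{(1)}y^{(1)T}/N)\big\rangle.$$
The first matrix has bounded nuclear norm. The second has operator norm $o(1)$ by Lemma 4, because $(y^{(1)},\mathcal O)$ has the law of $(y,\mathcal O)$. ∎

## Equivalence with Additive Noise

We now compute the increase in $\mathcal K_S$ when a blank entry is observed through $k_b$. We may condition on the parameter of that channel. Draw $o\sim k_b(\cdot\mid w_e^0)$, and let
$$\Lambda=\frac{k_b(o\mid w_e^y)}{k_b(o\mid w_e^0)},\qquad \ell=\partial_w\log k_b(o\mid w_e^0),\qquad \mathcal F=(S,\mathcal O,o).$$
The increase is $\mathbb E\,g(\mathbb E[\Lambda\mid\mathcal F])$, where $g(x)=x\log x-x+1$.

The variable $Ng(\Lambda)$ is uniformly integrable. Its mean given $h$ is at most $Ch^2$, and it is bounded in $L^2$ where $h$ is bounded. Jensen's inequality passes this property to $Ng(\mathbb E[\Lambda\mid\mathcal F])$. Since $\sqrt N(\Lambda-1)-h\ell\to0$ in $L^1$, Taylor expansion shows that the increase is
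$$\frac1{2N}\,\mathbb E\big(\mathbb E[h\ell\mid\mathcal F]\big)^2+o(1/N).$$

Put $\bar h=\mathbb E[h\mid S,\mathcal O]$. For bounded Lipschitz $u$, let $\bar u(a)=\mathbb Eu(a+\sqrt vZ)$. Squaring and applying Lemmas 5 and 6 gives
$$\mathbb E[h\,u(w_e^0)\mid S,\mathcal O]-\bar h\,\bar u(\hat w_e)\to0\quad\text{in }L^2.$$
Take $u=\partial_wk_b(o\mid\cdot)$ and use Bayes' rule. Up to $o(1)$ in probability, $\mathbb E[h\ell\mid\mathcal F]$ equals $\bar h$ times the score for $a$ in the scalar model, evaluated at $a=\hat w_e$.

Uniform integrability lets us take second moments. By Lemma 6, $\bar h^2$ is asymptotically uncorrelated with the Fisher information at $\hat w_e$, which is bounded and continuous. Summing over entries gives
$$\frac1N\frac{\partial\mathcal K_S}{\partial s_b}=\frac14F_{k_b}(v)\,\mathbb E\bar h^2+o(1),\qquad b=1,2.\tag{S7}$$
The factor $\mathbb E\bar h^2$ is the same for both channels. By Lemma 1(b), it is asymptotically bounded independently of $\epsilon$.

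It remains to show that $v$ stays near $v_*$. For data drawn from $Q$, let $\mathsf i(s_1,s_2)$ and $\mathsf m(s_1,s_2)$ be the mutual information $I(w;\mathcal O)$ and the posterior variance, both per entry.

By Talagrand's inequality, one new observation moves $\hat w$ by $O(1)$ in mean square. Hence $\mathsf m$ is Lipschitz in the law of the channel parameter, in total variation, uniformly in $N$ and $\epsilon$. Pass to a subsequence along which $\mathsf i$ and $\mathsf m$ converge uniformly. Lemma 5 gives
$$\mathsf m=\mathbb E_\lambda\,m_\lambda(v),\qquad \partial_b\,\mathsf i=i_{k_b}(v).$$
Because $m_\lambda'\ge c$, the first identity makes $v$ Lipschitz, uniformly in $\epsilon$. Equating mixed derivatives in the second gives $F_{k_1}(v)\,\partial_2v=F_{k_2}(v)\,\partial_1v$ almost everywhere.

Now $F_{k_2}(v)=1/(v+\tau)$, so Eq. (4) says that $F_{k_1}(v_*)=F_{k_2}(v_*)$. Therefore
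$$|(\partial_1-\partial_2)v|\le C|v-v_*|.$$
At $(s_1,s_2)=(0,1-2\epsilon)$, Eq. (S4) gives $v\tau/(v+\tau)=m_*(\tau)+O(\epsilon)$, so $v=v_*+O(\epsilon)$. Gronwall's inequality and continuity extend this to the whole line $s_1+s_2=1-2\epsilon$.

By Eq. (S7), $\mathcal K_S$ changes by $O(\epsilon N)$ along that line. Lemma 1(b) removes the remaining $2\epsilon$ of the entries at each end. Letting $\epsilon\to0$ shows that every smooth channel is equivalent to its Gaussian channel. Lemma 2 then yields
$$I(S;\hat A)=I(S;Y)+o(N)\tag{S8}$$
for every choice of $S$. Taking $S=\sigma$ proves part (a).

## The Detectability Limit for Additive Noise

Include the diagonal in $Y$, which only adds information, and write $\hat Y=(w+\sqrt\tau\,\mathrm{GOE})/\sqrt N$. This is a rotation-invariant matrix plus a rank-one term along $y$ of strength $\theta+\gamma+o(1)$, where $\theta=\gamma\mu^2$. Its limiting spectrum is $\rho=\rho_\tau$.

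Put $\xi=1/G-\gamma$. Equation (3) becomes
$$z=\xi+\gamma+\frac1\xi+\frac\tau{\xi+\gamma},\qquad \mathrm{Im}\,z=\big(1-\mathcal E(\xi)\big)\mathrm{Im}\,\xi,\qquad \mathcal E(\xi)=\frac1{|\xi|^2}+\frac\tau{|\xi+\gamma|^2}.$$
Condition (5) is $\mathcal E(\theta)<1$. By the rank-one resolvent formula, as in [18], the spectral measures of $y/|y|$ and $u=\sigma/\sqrt N$ have limiting Stieltjes transforms
$$\frac1{\xi-\theta}\qquad\text{and}\qquad\frac1{\theta+\gamma}\left(\frac\gamma{\xi+\gamma}+\frac\theta{\xi-\theta}\right).$$

If $\mathcal E(\theta)<1$, the first measure has an atom of mass $1-\mathcal E(\theta)$ outside the support of $\rho$. Thus a spectral subspace of dimension $o(N)$ contains a fixed fraction of $|y|^2$. The diagonal of $\hat Y$ has norm $o(1)$, so this remains true without it.

Suppose now that $\mathcal E(\theta)>1$. The second measure is then $\nu=p_\theta\rho$, where
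$$p_\theta=\frac{|\xi|^2+\gamma\theta}{|\xi-\theta|^2}.$$
On the support of $\rho$ we have $\mathcal E(\xi)\le1$, which forces $|\xi|\ge\max(1,\theta)$. As $\gamma<1$, for $0<x\le1$ we obtain
$$\frac1{p_{x\theta}}=\frac{x|\xi-\theta|^2+(1-x)(|\xi|^2-x\theta^2)}{|\xi|^2+x\gamma\theta}\ge\frac x{p_\theta}+\frac{(1-x)^2}{1+x}.$$
Since $p_{x\theta}\rho$ is also a probability measure,
$$\int\frac{p_\theta}{1+b_xp_\theta}\,d\rho\ge x,\qquad b_x=\frac{(1-x)^2}{x(1+x)}.\tag{S9}$$

We restrict to the high-probability event that $\|\hat Y\|\le C$ and the empirical spectrum is $o(1)$-close to $\rho$. Let $\mathcal T$ be the set of unit vectors whose spectral measure is within $\epsilon_N$ of $\nu$, where $\epsilon_N\to0$ slowly. Then $u\in\mathcal T$ with high probability.

For a uniform unit vector, the masses in fixed spectral windows have a Dirichlet law. Stirling's formula shows that its spectral measure has large-deviation rate $\frac12\mathrm{KL}(\rho\|\cdot)$. In particular, $\mathcal T$ has volume $e^{-NI_0+o(N)}$, where $I_0=-\frac12\int\log p_\theta\,d\rho$.

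The model makes sense for every unit vector $u$. Let $\ell_u$ be its likelihood ratio with respect to the rotation-invariant mixture $\bar Q$ over all $u$. We claim that
$$\ell_u\le e^{NI_0+o(N)}\qquad\text{for all }u\in\mathcal T.\tag{S10}$$

The log-density of $w^\circ+\sqrt\tau\,\mathrm{GOE}$ has Hessian between $-1/\tau$ and 0. The log-likelihood ratio of $u$ against $\Theta=0$ is therefore $CN$-Lipschitz in $\hat Y$.

Given $u,u'\in\mathcal T$, split the support of $\rho$ into windows of width $\epsilon$. Within each window, rotate the component of $u$ onto the direction of the component of $u'$. These plane rotations change $\hat Y$ by $O(\sqrt\epsilon)$ in Frobenius norm, and a final rotation by an angle $o(1)$ reaches $u'$. Hence $\ell_u=e^{o(N)}\ell_{u'}$. Since $\int\ell_u\,du=1$, Eq. (S10) follows.

Let $\sigma'$ be a posterior sample and $u'=\sigma'/\sqrt N$. With respect to $\bar Q$ and two uniform label vectors, $(\hat Y,\sigma,\sigma')$ has density $\ell_u\ell_{u'}/\bar\ell$, where $\bar\ell$ is the average of $\ell_u$ over labels. We may assume $\bar\ell\ge1/N$, since this fails with probability at most $1/N$.

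Two uniform label vectors have overlap $q\ge0$ with probability at most $\exp(-N\int_0^q\operatorname{artanh}r\,dr)$. Under $\bar Q$, the normalized vectors $u\pm u'$ form a uniform orthonormal pair in the eigenbasis of $\hat Y$. By Gram–Schmidt, such a pair obeys the large-deviation upper bound for two independent vectors.

Let $p_\pm$ be the densities, with respect to $\rho$, of the absolutely continuous parts of their spectral measures. Membership of $u$ and $u'$ in $\mathcal T$ forces $(1+q)p_++(1-q)p_-=2p_\theta$ in the limit. By Eq. (S10), the probability that both lie in $\mathcal T$ with overlap $q$ has exponential rate at most
$$\frac12\sup_{p_\pm}\sum_\pm\int\left[\log\frac{p_\pm}{p_\theta}-(1\pm q)\left(\frac{p_\pm}{p_\theta}-1\right)\right]d\rho-\int_0^q\operatorname{artanh}r\,dr.\tag{S11}$$
The linear terms inserted here sum to zero.

Maximizing pointwise bounds the plus term by $q-\log(1+q)$. For the minus term put $x=1-q$, add $xb_x(1-\int p_-\,d\rho)\ge0$, and again maximize pointwise. The result is
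$$B(x)=x+xb_x-1-\log x-\int\log(1+b_xp_\theta)\,d\rho.$$
We have $B(1)=0$. Since $b_x$ is decreasing, Eq. (S9) gives
$$B'(x)\ge1+b_x-\frac1x=-\frac{2(1-x)}{1+x}.$$
Treating $q=1$ by a limit, we find that Eq. (S11) is at most
$$\int_0^q\left[\frac{r(4+r)}{4+2r-2r^2}-\operatorname{artanh}r\right]dr.$$
The integrand is negative on $(0,1)$, because $\operatorname{artanh}r\ge r+r^3/3$ and
$$(4+2r-2r^2)(1+r^2/3)-(4+r)=r-\tfrac23r^2+\tfrac23r^3-\tfrac23r^4>0.$$

We conclude that there is an event $\Omega$ for $(\hat Y,\sigma)$, of probability $1-o(1)$, such that for every $q>0$
$$\mathbb P\big[(\hat Y,\sigma)\in\Omega,\ (\hat Y,\sigma')\in\Omega,\ |\langle\sigma,\sigma'\rangle|\ge qN\big]\le e^{-c(q)N}.\tag{S12}$$

## The Detectability Limit for the Thresholded Network

Let $S_\beta=\sqrt\beta\,x+Z$, where $x$ is either $\sigma$ or $y$ and $Z$ is an independent standard Gaussian vector. Put
$$a_{\mathcal O}(\beta)=\frac1N\,\mathbb E\big|\mathbb E[x\mid\mathcal O,S_\beta]\big|^2,$$
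which is nondecreasing in $\beta$. Equation (S8) and the I-MMSE identity [16] give
$$\int_0^\beta a_{\hat A}=\int_0^\beta a_Y+o(1).\tag{S13}$$

**Below the limit.** Suppose $\mathcal E(\theta)>1$, and take $x=\sigma$. If $\sigma'$ is sampled given $(\hat Y,S_\beta)$, then $I(\sigma;\sigma'\mid\hat Y)\le\beta N/2$. The entropy inequality and Eq. (S12) give
$$a_Y(\beta)\le q+\frac{\beta}{2c(q)}+o(1).$$
Thus $\limsup_Na_Y(\beta)\to0$ as $\beta\to0$.

Suppose some estimator based on $\hat A$ had nonvanishing mean absolute overlap along a subsequence. Its inner product with $S_\beta$ would determine the correct sign. Then $a_{\hat A}(\beta)$ would have a positive asymptotic lower bound independent of $\beta>0$, contradicting Eq. (S13). The communities are undetectable.

**Above the limit.** Suppose $\mathcal E(\theta)<1$, and take $x=y$. Set aside $\epsilon N$ nodes, with $\epsilon$ small enough that Eq. (5) still holds for the network $\hat A'$ on the other $n$ nodes.

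In the additive-noise model, projecting $S_\beta$ onto the spectral subspace found above gives $\liminf a_Y(\beta)\ge c$ for every $\beta>0$. By Eq. (S13) and monotonicity, the same holds for $\hat A'$.

Let $b=\operatorname{sign}\mathbb E[y\mid\hat A',S_\beta]\in\{\pm1\}^n$. The coordinates of $y$ have bounded fourth moments, so $\mathbb E\langle b,y\rangle\ge cn$. Hence $\langle b,y\rangle\ge cn$ with probability at least $c$, with constants independent of $\beta$.

We now remove the side information. Draw $b'$ from the law of $b$ given $\hat A'$ alone, and let $P_*$ be the probability, given $(y,\hat A')$, that $\langle b',y\rangle\ge cn$. Since $I(b;y\mid\hat A')\le C\beta N$, the entropy inequality gives
$$\mathbb P\big[\langle b,y\rangle\ge cn,\ P_*\le e^{-C_1\beta N}\big]\le C/C_1+o(1).$$
Fix $C_1$ large. A list of $\lceil e^{2C_1\beta N}\rceil$ independent draws of $b'$ then contains a vector correlated with $y$, with probability bounded away from zero.

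The nodes set aside identify such a vector. For this step we return to the original Gaussian model. For each listed $b$ and each node $j$ set aside, let
$$T_j(b)=n^{-1/2}\sum_{i\le n}b_i\hat A_{ij}.$$
Given the activities of the first $n$ nodes, these variables are independent and identically distributed in $j$.

Given also $y_j$, the summands are thresholded Gaussians whose correlation matrix has bounded norm with high probability. By the Hermite expansion, the variance of any sum of functions of single coordinates is at most this norm times the sum of their variances. We may therefore approximate the indicators in $L^2$ by smooth functions.

The smoothed sum has bounded gradient and a Hessian of norm $O(n^{-1/2})$. The second-order Poincaré inequality [19] states that such functions of a Gaussian vector are asymptotically normal. Expanding the mean in the threshold shifts $y_iy_j/\sqrt L$ shows that, uniformly in $b$, the law of $T_j(b)$ is asymptotically that of
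$$\text{const}+\kappa_b\,y_j+s_bZ,\qquad \kappa_b=\frac{\varphi(t)\langle b,y\rangle}{\sqrt{nL}},\qquad |\kappa_b|,\ s_b\le C.$$

Since $y_j=\mu\sigma_j+z_j$, the characteristic function $\chi_b$ of this law satisfies, for a small fixed $\omega$,
$$\frac{|\chi_b(2\omega)|}{|\chi_b(\omega)|^4}=1-\tan^4(\mu\kappa_b\omega).$$

Choose $\beta$ sufficiently small. The Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities then make the two empirical characteristic-function values, and the empirical distribution functions within each community, accurate to any prescribed constant for the whole list.

Select the $b$ with the smallest empirical ratio. Whenever the list contains a good vector, the selected one has $|\kappa_b|\ge c$. Splitting the nodes set aside at the median of $T_j(b)$ then has absolute overlap at least $c\epsilon N$ with their labels. Labeling the other nodes at random completes the estimator, and proves part (b). ∎
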